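\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Mr}{M_{\mathrm{row}}}
\newcommand{\Mc}{M_{\mathrm{col}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cA}{\mathcal{A}^*}
\newcommand{\cB}{\mathcal{B}^*}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{\textbf{Necessary and Sufficient Conditions for Label Consistency in Node Popularity Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node popularity allows a node of a bipartite network to attach to each community on the other side with its own intensity. For the Poisson Two-Way Node Popularity Model with $m$ rows, $n$ columns, $L$ column communities and density $p$, Karki, Huang and Zhao proved that a variational estimator is label consistent when $\min(m,n)p/(\log p)^2\to\infty$. We show that its expected misclustering rate is at most $\exp\{-c\min(m,n)p\}$, and that $\min(m,n)p\to\infty$ is necessary and sufficient for recovering both labelings. Our main result covers sparser networks, in which most columns may be isolated. Under only the row half of their separation condition, the row labels can be estimated consistently if and only if
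\[
np\to\infty,\qquad mnp^2\to\infty,\qquad n(mp)^{2L}\to\infty,
\]
and then this can be done in polynomial time. The third requirement overtakes the familiar bipartite threshold $(mn)^{-1/2}$ when $m<n^{1-1/L}$. More generally, at every aspect ratio we find, up to a constant factor, the density needed to misclassify fewer than $s$ rows, from exact recovery to a constant fraction of errors.
\end{abstract}

\section{Introduction}

Community detection seeks groups of nodes that connect to the rest of a network in the same way. Much of its theory is built on the stochastic block model (SBM) of \citet{holland}. In a bipartite network the rows and the columns of the adjacency matrix carry separate labels, and the corresponding model is the latent block model \citep{govaert}.

These models treat all members of a community alike. Degree correction gives each node one parameter of its own; \citet{zhao} studied variational estimation for its bipartite version. The popularity-adjusted block model (PABM) of \citet{sengupta} gives each node one parameter per community. \citet{jing} carried this idea to bipartite networks in the Two-Way Node Popularity Model (TNPM) and proved consistency of a least-squares estimator under sub-Gaussian noise.

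The closest work to ours is \citet{khz}, henceforth KHZ, which treats sparse networks through a Poisson TNPM. Its main theorem states that, under a separation condition, the variational estimator mislabels a vanishing fraction of nodes if $d/(\log p)^2\to\infty$. Here $p$ is the density of the $m\times n$ network and $d=\min(m,n)p$. That theorem gives no rate. It also needs the degrees on both sides to diverge, even if only the row labels are of interest.

We improve it in two ways. First, for the same estimator, we remove the logarithm and prove the error bound $e^{-cd}$, whose exponent has the optimal order. Second, and mainly, we determine how far the condition on $d$ can be relaxed for the rows. Suppose that there are $L$ column communities and that only the row half of the separation condition holds. Then the density that is necessary and sufficient for making fewer than $s$ row errors is, up to a constant factor,
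\begin{equation}\label{pstar}
p^*(s)=\max\left\{\frac{\log(em/s)}{n},\ \sqrt{\frac{\log(em/s)}{sn}},\ \frac{1}{s\,n^{1/(2L-1)}},\ \frac{1}{(s^{2L-1}mn)^{1/(2L)}}\right\}.
\end{equation}
Consistency is therefore possible exactly when $p\gg\max\{n^{-1},(mn)^{-1/2},m^{-1}n^{-1/(2L)}\}$, and we attain it in polynomial time. If $m=n^\beta$ with $0<\beta<1$, this is smaller than the density required by KHZ by a power of $n$.

The exponent $2L$ has a simple origin. Two rows belong to the same community precisely when the ratio of their means takes at most $L$ values. Checking this requires moments of order $2L$, and in a sparse network these are visible only in columns with at least $2L$ edges. Our estimator first uses second moments to split the rows into cells that are nearly homogeneous. It then merges the cells with a statistic of degree $2L$. The comparison is arranged so that the $2L$-th moment of a small cell cancels, which gives the exponent $2L-1$ in \eqref{pstar}.

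Several ingredients come from other problems. Counting atoms by moments is classical \citep{lindsay}, as is describing a union of subspaces by a polynomial \citep{vidal}. \citet{rabani} learn a mixture of $L$ discrete distributions by reducing dimension with pairs of observations and then using groups of size $2L-1$. \citet{vandermeulen} identify the roles of the group sizes $2L-1$ and $2L$ in nonparametric mixtures. Unlike in those problems, every column here has its own nuisance parameters, and the target is a partition of the coordinates. Our two splitting steps draw on the resilience idea of \citet{steinhardt} and on the use of Grothendieck's inequality by \citet{guedon}. Our lower bounds use moment matching for Poisson mixtures, as in \citet{wu}.

We close with other results on optimal recovery. For the undirected PABM, \citet{noroozi} bounded estimation and clustering errors, \citet{yuan} proved strong consistency of a refined spectral method, and \citet{dreveton} expressed the optimal error through a Chernoff divergence. There is no imbalance between two sides in that model. For the bipartite SBM, \citet{zhou} obtained optimal biclustering rates. \citet{florescu}, \citet{ndaoud} and \citet{braun} cluster the smaller side at densities near $(mn)^{-1/2}$. Theorem~\ref{lower} shows that this density can be insufficient once popularity is present.

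\section{Model}

Fix integers $K,L\ge2$ and a number $\kappa>1$, and write $[m]=\{1,\dots,m\}$. The rows have labels $z^*\in[K]^m$ and the columns have labels $w^*\in[L]^n$. The communities are $\cA_k=\{i:z_i^*=k\}$ and $\cB_l=\{j:w_j^*=l\}$. The entries of the adjacency matrix are independent, with
\[
A_{ij}\sim\Poi(p\,x_{ij}),\qquad x_{ij}=\theta^*_{iw_j^*}\lambda^*_{jz_i^*},\qquad \theta^*_{il},\lambda^*_{jk}\in[\kappa^{-1},1].
\]
This is the model of KHZ, conditional on the labels. Their popularities lie in $[\eta_{\min},\eta_{\max}]$. We have divided them by $\eta_{\max}$, so that $p=\eta_{\max}^2$ and $\kappa=\eta_{\max}/\eta_{\min}$.

A soft row labeling is an $m\times K$ matrix $q$ whose rows are probability vectors. Its misclustering rate is
\[
\Mr(q)=\min_{\varpi}\frac1m\sum_{i=1}^m\bigl(1-q_{i,\varpi(z_i^*)}\bigr),
\]
where $\varpi$ ranges over the permutations of $[K]$. A hard labeling is identified with its membership matrix, and $\Mc$ is defined in the same way.

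On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$ and its norm $\|\cdot\|$. The ordinary Euclidean norm is $|\cdot|$, and $x_i$ is the $i$-th row of $x$. For a matrix $B$, $\|B\|_{\infty\to1}$ is the maximum of $f^\top Bf'$ over sign vectors $f,f'$.

\section{Variational and Moment-based Inference}\label{sec:alg}

The estimators below involve positive constants $\alpha,\sigma,\delta$, which are specified in Section~\ref{sec:theory}.

\subsection{The variational estimator}

For a positive matrix $Q$ let $\ell(Q)=\sum_{i,j}(A_{ij}\log Q_{ij}-pQ_{ij})$. Write $\ell(z,w,\theta,\lambda)$ for its value at $Q_{ij}=\theta_{iw_j}\lambda_{jz_i}$. Up to a term free of its arguments, the objective of KHZ is
\[
J(q^z,q^w,\pi,\rho,\theta,\lambda)=\E_q\,\ell(z,w,\theta,\lambda)-\sum_i\KL(q_i^z\|\pi)-\sum_j\KL(q_j^w\|\rho),
\]
where $\E_q$ averages over independent labels $z_i\sim q^z_i$ and $w_j\sim q_j^w$. The variational estimator $(\hat q^z,\hat q^w)$ comes from any global maximizer of $J$. The entries of $\theta$ and $\lambda$ range over $[\kappa^{-1},1]$, and $\pi,\rho$ range over given compact sets of probability vectors with entries at least $\alpha$.

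\subsection{A split-and-merge algorithm}

Send each edge independently to one of $2L+2$ layers, chosen uniformly. The layers $A^{(1)},\dots,A^{(2L+2)}$ are independent Poisson matrices with mean $p_0x$, where $p_0=p/(2L+2)$. Fix $\xi\in(0,1)$. For a nonempty $S\subseteq[m]$ and $f\in[-1,1]^S$, put $\mu_S=|S|p_0$ and
\[
x_j(S,f)=\frac1{|S|}\sum_{i\in S}f_ix_{ij},\qquad
\hat x^{(h)}_j(S,f)=\frac1{\mu_S}\min\Biggl\{1,\frac{\lceil\mu_S/\xi\rceil}{\sum_{i\in S}A^{(h)}_{ij}}\Biggr\}\sum_{i\in S}f_iA^{(h)}_{ij}.
\]
The minimum is $1$ if the denominator vanishes, and we omit $f$ when $f\equiv1$. The truncation gives exponential tails for products at every density.

\begin{proposition}\label{conc}
Let $r\le2L$, let $h_1,\dots,h_r$ be distinct layers, and let $(S_a,f_a)$, $a\in[r]$, be fixed. There is $c_\xi>0$, depending only on $\xi$ and $L$, such that
\[
\Bigl|\frac1n\sum_j\prod_{a}\hat x_j^{(h_a)}(S_a,f_a)-\frac1n\sum_j\prod_{a}x_j(S_a,f_a)\Bigr|\le(r+1)\xi
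\]
fails with probability at most $2\exp\{-c_\xi n\prod_a\min(1,\mu_{S_a})\}$. If $r=2$ and $\mu_{S_1}=\mu_{S_2}=\mu$, it also fails with probability at most $4\exp\{-c_\xi n\mu\min(1,\mu)\}$.
\end{proposition}

The algorithm runs one of two splitting steps on layers 1 and 2, and then merges using the other layers. Let $N=K\lceil1/\delta\rceil^L$.

\medskip\noindent\textbf{Exhaustive split} (input: an integer $s\ge1$). Set $\xi=\delta^2/12$ and $t=\lceil s/(KN)\rceil$. Find a partition of $[m]$ into at most $N$ cells such that
\begin{equation}\label{tight}
\bigl\langle\hat x^{(1)}(S)-\hat x^{(1)}(T),\ \hat x^{(2)}(S)-\hat x^{(2)}(T)\bigr\rangle\le2\delta^2
\end{equation}
whenever $S$ and $T$ are $t$-element subsets of the same cell. Discard the cells with at most $K(t-1)$ rows.

\medskip\noindent\textbf{Convex split} (input: $\varepsilon\in(0,1)$). Set $\xi=\{\delta^3\varepsilon/(30N)\}^2/(KL)$ and $t=\varepsilon m/(2N)$.
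\begin{enumerate}
\item Let $\hat\Sigma$ be the matrix of the bilinear form $(f,f')\mapsto m^2\langle\hat x^{(1)}([m],f),\hat x^{(2)}([m],f')\rangle$.
\item Compute $\tilde\Sigma\succeq0$ within Frobenius distance $\sqrt\xi\,m$ of the projection of $\hat\Sigma$ onto $\{Z\succeq0:\max_iZ_{ii}\le1\}$.
\item Let $\check\Sigma$ be a best approximation of $\tilde\Sigma$ of rank at most $KL$, and let $y_1,\dots,y_m$ be the rows of $\check\Sigma^{1/2}$.
\item While some set $\{i':|y_{i'}-y_i|\le3\delta\}$ contains at least $t$ unassigned rows, make its unassigned rows a new cell.
\end{enumerate}

\noindent\textbf{Merge.} Define $\beta_a(\zeta)$ by $\prod_{h=1}^L(u-\zeta_hv)^2=u^{2L}+\sum_{a=0}^{2L-1}\beta_a(\zeta)u^av^{2L-a}$. If there are $N'$ cells, call a cell \emph{large} when it has at least $\alpha m/(2N')$ rows. For each cell $G$ and each large cell $H$, compute
\[
\hat\Psi(G,H)=\min_{\zeta}\sum_{a=0}^{2L-1}\beta_a(\zeta)\,\frac1n\sum_{j}\prod_{h=1}^{a}\hat x_j^{(h+2)}(G)\prod_{h=a+1}^{2L}\hat x_j^{(h+2)}(H),
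\]
where $\zeta$ ranges over a grid of mesh at most $\delta$ in $[0,\kappa]^L$. Let $\mathcal H(G)$ be the set of large cells $H$ at which $\hat\Psi(G,\cdot)$ is within $\sigma^L/2$ of its minimum. Give two cells the same label when their sets $\mathcal H(\cdot)$ coincide. Rows outside all cells receive label 1. If a step cannot be completed, or the number of groups is not $K$, return an arbitrary labeling.

\medskip
With the convex split, the running time is polynomial in $m$, $n$, $1/\varepsilon$ and the number of edges.

\section{Identifiability and Consistency}\label{sec:theory}

Fix $\alpha,\tau>0$. We use the following conditions.
\begin{enumerate}
\item[(A1)] $|\cA_k|\ge\alpha m$ and $|\cB_l|\ge\alpha n$ for all $k$ and $l$.
\item[(A2)] $\sum_{j\in\cB_l}\min_{h\in[L]}(\lambda^*_{jk}-\zeta_h\lambda^*_{jk'})^2\ge\tau|\cB_l|$ for all $l$, all $k\ne k'$ and all $\zeta\in\mathbb R^L$.
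\item[(A3)] $\sum_{i\in\cA_k}\min_{h\in[K]}(\theta^*_{il}-\zeta_h\theta^*_{il'})^2\ge\tau|\cA_k|$ for all $k$, all $l\ne l'$ and all $\zeta\in\mathbb R^K$.
\end{enumerate}
Let $\cP_1$ be the set of $(z^*,w^*,\theta^*,\lambda^*)$ satisfying (A1) and (A2). Let $\cP_2\subseteq\cP_1$ be the set satisfying all three conditions.

\begin{remark}
Conditions (A2) and (A3) are the two halves of Condition (C3) of KHZ, after rescaling. The former separates the row communities and the latter the column communities. KHZ restrict the range of $\zeta$ and truncate the differences. Neither matters, because moving each $\zeta_h$ into $[\kappa^{-1},\kappa]$ can only decrease the differences, and the truncation is then inactive. KHZ draw the labels independently with probabilities bounded below, so (A1) holds in their setting with probability tending to one.
\end{remark}

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $K,L,\kappa,\alpha,\tau$. In the upper bounds they can be chosen uniformly over bounded $\kappa$. Put $\sigma=\alpha\tau/\kappa^2$, and let $\delta$ be a sufficiently small constant of the same kind.

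The rows of community $k$ lie in the convex set $\cX_k=\{(a_{w_j^*}\lambda^*_{jk})_{j\in[n]}:a\in[\kappa^{-1},1]^L\}$. Define
\[
\Psi(u,v)=\min_{\zeta\in[0,\kappa]^L}\frac1n\sum_{j=1}^n\prod_{h=1}^L(u_j-\zeta_hv_j)^2 .
\]
This quantity depends only on mixed moments of order $2L$. It identifies the row labels without reference to the column labels.

\begin{theorem}\label{ident}
Assume (A1) and (A2), and let $u\in\cX_k$ and $v\in\cX_{k'}$. If $k=k'$, then $\Psi(u,v)=0$. If $k\neq k'$, then $\Psi(u,v)\ge\sigma^L$ and
\begin{equation}\label{sep}
\frac1n\sum_j\min_{h\in[L]}(u_j-\zeta_hv_j)^2\ge\sigma\quad\text{for all }\zeta\in\mathbb R^L .
\end{equation}
In particular, $\|u-v\|^2\ge\sigma$ when $k\ne k'$.
\end{theorem}

The next result strengthens Theorem 3 of KHZ for their own estimator.

\begin{theorem}\label{var}
If $d=\min(m,n)p\ge C$, then
\[
\sup_{\cP_2}\E\bigl[\Mr(\hat q^z)+\Mc(\hat q^w)\bigr]\le e^{-cd}.
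\]
Moreover, giving each node its most probable label recovers both partitions exactly with probability at least $1-2(m+n)e^{-cd}$.
\end{theorem}

We now drop (A3) and allow $mp$ to tend to zero. Two quantities govern the problem:
\[
\Gamma_1(s)=\frac{np\min(1,sp)}{\log(em/s)},\qquad
\Gamma_2(s)=n\min(1,sp)^{2L-1}\min(1,mp).
\]

\begin{theorem}\label{upper}
\begin{enumerate}
\item[(i)] Let $1\le s\le\alpha m/2$ be an integer with $\Gamma_1(s)\ge C$. With the exhaustive split, the output $\hat z$ satisfies
\[
\sup_{\cP_1}\PP\{m\Mr(\hat z)\ge s\}\le Ce^{-c\Gamma_2(s)}.
\]
\item[(ii)] Let $0<\varepsilon\le\alpha/2$. There are $c_\varepsilon,C_\varepsilon>0$ such that, with the convex split and $np\min(1,mp)\ge C_\varepsilon$,
\[
\sup_{\cP_1}\PP\{\Mr(\hat z)\ge\varepsilon\}\le C_\varepsilon\exp\{-c_\varepsilon n\min(1,mp)^{2L}\}.
\]
\end{enumerate}
\end{theorem}

The converse holds for all estimators, including soft and randomized ones that know $p,\kappa,\alpha,\tau$.

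\begin{theorem}\label{lower}
There are $\alpha_0,\tau_0,c_0,n_0>0$, depending only on $K,L,\kappa$, with the following property. Let $\alpha\le\alpha_0$, $\tau\le\tau_0$ and $m,n\ge n_0$, and let $1\le s\le c_0m$ be an integer. Then
\[
\inf_{\hat q}\sup_{\cP}\PP\{m\Mr(\hat q)\ge s\}\ge\frac13
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\cP=\cP_1$ and $\min\{\Gamma_1(s),\Gamma_2(s)\}\le c_0$;
\item[(ii)] $\cP=\cP_2$ and $np\le c_0\log(em/s)$;
\item[(iii)] $\cP=\cP_2$ and $n(mp)^r\le c_0$ for a positive integer $r$ with $r(r+1)/2\le L$.
\end{enumerate}
\end{theorem}

Since $\Gamma_2(s)=\min\{n,\,n(sp)^{2L-1},\,n(sp)^{2L-1}mp\}$, Theorems~\ref{upper}(i) and~\ref{lower}(i) show that \eqref{pstar} is the critical density on $\cP_1$. Theorem~\ref{lower}(ii) and its transpose give errors of order $e^{-Cd}$ whenever this amounts to at least one node. The exponent in Theorem~\ref{var} therefore has the right order. For label consistency we obtain the following characterization.

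\begin{corollary}\label{cor}
Let $\alpha\le\alpha_0$, $\tau\le\tau_0$ and $m,n\to\infty$.
\begin{enumerate}
\item[(i)] An estimator with $\Mr=o_p(1)$ uniformly on $\cP_1$ exists if and only if
\[
\min\{np,\ mnp^2,\ n(mp)^{2L}\}\to\infty .
\]
In that case there is one that runs in polynomial time.
\item[(ii)] An estimator with $\Mr+\Mc=o_p(1)$ uniformly on $\cP_2$ exists if and only if $d\to\infty$. In that case the variational estimator is one.
\end{enumerate}
\end{corollary}

\begin{remark}
For $m=n^\beta$ with $0<\beta\le1$, the threshold in part (i) is $n^{-(1+\beta)/2}$ if $\beta\ge1-1/L$, and $n^{-\beta-1/(2L)}$ otherwise. Higher moments remain necessary under the full separation condition of KHZ: by Theorem~\ref{lower}(iii), $mnp^2\to\infty$ does not suffice on $\cP_2$ when $L\ge6$ and $\beta<1/3$. For exact recovery of the rows with $m=n$, the critical density is $n^{-1/(2L-1)}$ on $\cP_1$ but $(\log n)/n$ on $\cP_2$.
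\end{remark}

\section{Conclusion}

The variational estimator of the TNPM has an exponentially small error, and it is consistent for both labelings whenever any estimator is. The rows alone can be recovered from much sparser networks. Under row separation their critical density is \eqref{pstar}, whose exponents depend on the number of column communities.

Some questions remain open. We have not found sharp constants, and the split-and-merge algorithm takes $p,\kappa,\alpha,\tau$ as inputs. We attain \eqref{pstar} in polynomial time when $s/m$ is fixed, but use exhaustive search for general $s$. Theorem~\ref{var}, like the theorem it strengthens, concerns the global maximizer and not the EM iterates. Finally, for the rows alone on the smaller class $\cP_2$, our bounds need not match when $m\ll n$.

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
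\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs of technical results in Section~\ref{sec:alg}}

Let $X_a$ be independent Poisson variables with total mean at most $\nu$, and let $|f_a|\le1$. Since $e^y-1-y\le y^2$ for $|y|\le1$, Chernoff's bound gives
\begin{equation}\label{poi}
\PP\Bigl\{\sum_af_a(X_a-\E X_a)\ge y\nu\Bigr\}\le e^{-y^2\nu/4},\qquad 0<y\le1 .
\end{equation}

\subsection{Proof of Proposition~\ref{conc}}

Consider one factor $\hat x_j$, with target $x_j$. Write $\mu=\mu_S$, $B=\lceil\mu/\xi\rceil$ and $D_j=\sum_{i\in S}A^{(h)}_{ij}$. Without truncation the factor is unbiased, and truncation changes it by at most $(D_j-B)_+/\mu$. Also $\E(D_j-B)_+\le\E D_j(D_j-1)/B\le\xi\mu$. Hence
\[
|\E\hat x_j-x_j|\le\xi,\qquad\E|\hat x_j|\le1,\qquad|\hat x_j|\le B/\mu\le\frac{2}{\xi\min(1,\mu)} .
\]
The product $Z_j$ of the $r$ independent factors therefore has bias at most $r\xi$. It satisfies $|Z_j|\le b:=(2/\xi)^r/\prod_a\min(1,\mu_{S_a})$ and $\E Z_j^2\le b\,\E|Z_j|\le b$. The $Z_j$ are independent. By Bernstein's inequality, their average deviates from its mean by more than $\xi$ with probability at most $2\exp\{-n\xi^2/(4b)\}$. This proves the first claim, and also the second when $\mu\le128/\xi^4$.

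Now let $r=2$ and $\mu>128/\xi^4$. The error of each product is at most $2/\xi$ times the sum of the errors of its two factors. Since $B\ge\E D_j$, each factor satisfies
\[
\mu\sum_j|\hat x_j-x_j|\le\sum_j\Bigl|\sum_{i\in S}f_i(A^{(h)}_{ij}-\E A^{(h)}_{ij})\Bigr|+\sum_j|D_j-\E D_j| .
\]
Each sum on the right is a maximum of $2^n$ forms covered by \eqref{poi} with $\nu=n\mu$. It exceeds $\xi^2n\mu/4$ with probability at most $2^ne^{-\xi^4n\mu/64}\le e^{-\xi^4n\mu/128}$. There are four such sums. If none exceeds this level, the average error of the products is at most $2\xi$. \qed

\section{Proofs of technical results in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{ident}}

Write $u_j=a_{w_j^*}\lambda^*_{jk}$ and $v_j=b_{w_j^*}\lambda^*_{jk'}$. If $k=k'$, take $\zeta_l=a_l/b_l$. If $k\ne k'$, then for $j\in\cB_1$ we have $u_j-\zeta_hv_j=a_1\{\lambda^*_{jk}-(\zeta_hb_1/a_1)\lambda^*_{jk'}\}$. So (A1) and (A2) give \eqref{sep}. Finally, $\prod_h(u_j-\zeta_hv_j)^2\ge\min_h(u_j-\zeta_hv_j)^{2L}$, and Jensen's inequality gives $\Psi(u,v)\ge\sigma^L$. \qed

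\subsection{Proof of Theorem~\ref{var}}

The first lemma relates soft labelings to hard ones. Let
\[
\Pi(q)=m^{-2}\sum_{i,i':\,z_i^*\ne z_{i'}^*}\ \sum_hq_{ih}q_{i'h}.
\]

\begin{lemma}\label{pairs}
Under (A1), $(\alpha/K)^2\Mr(q)\le\Pi(q)\le2\,\E_q\Mr(z)$.
\end{lemma}

\begin{proof}
Let $r_{kh}=m^{-1}\sum_{i\in\cA_k}q_{ih}$, so that $\Pi(q)=\sum_h\sum_{k\ne k'}r_{kh}r_{k'h}$. Choose $h(k)$ with $r_{k,h(k)}\ge\alpha/K$. If $h(\cdot)$ is not injective, then $\Pi(q)\ge(\alpha/K)^2$. Otherwise
\[
\Pi(q)\ge\frac\alpha K\sum_k\sum_{k'\ne k}r_{k',h(k)}\ge\frac\alpha K\Mr(q).
\]
For the upper bound, $\Pi(q)=\E_q\Pi(z)$ by independence, and every pair counted by $\Pi(z)$ contains a mislabeled row.
\end{proof}

Let $\ell^\circ$ be the maximum of $\ell(z^*,w^*,\theta,\lambda)$ over $\theta,\lambda$ with entries in $[\kappa^{-1},1]$.

\begin{lemma}\label{key}
Assume (A1)--(A3) and $d\ge C$. There are a random variable $W\ge0$ with $\E W\le mnp\,e^{-cd}$ and an event of probability at least $1-e^{-cd}$ on which
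\[
\ell(z,w,\theta,\lambda)\le\ell^\circ-c\,mnp\{\Mr(z)+\Mc(w)\}+CW
\]
for all hard labelings $z,w$ and all $\theta,\lambda$ with entries in $[\kappa^{-1},1]$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be a small constant and put $\epsilon=\eta^9$. Within this proof, $c$, $C$ and $O(\cdot)$ do not depend on $\eta$. We fix $\eta$ first and then take $d$ large.

\emph{Step 1: the event and the variable $W$.} By \eqref{poi} and $m+n\le2mnp/d$, the bound
\begin{equation}\label{E1}
\|A-px\|_{\infty\to1}\le\epsilon^2mnp
\end{equation}
fails with probability at most $2^{m+n}e^{-\epsilon^4mnp/4}\le e^{-\epsilon^4d/8}$.

We also need a discrepancy bound of the kind used by \citet{feige}. For all $R\subseteq[m]$ and $R'\subseteq[n]$ with $\phi:=\max(|R|/m,|R'|/n)\le\eta^6/e^3$, we require
\begin{equation}\label{E2}
\sum_{i\in R,\,j\in R'}A_{ij}\le\eta^3\phi\,mnp .
\end{equation}
For a given $\phi>0$ there are at most $(e/\phi)^{\phi(m+n)}$ pairs $(R,R')$. Each sum is Poisson with mean at most $\phi^2mnp$. It therefore violates \eqref{E2} with probability at most $(e\phi/\eta^3)^{\eta^3\phi mnp}\le(\phi/e)^{\eta^3\phi mnp/2}$. Since $\phi$ is a multiple of $1/m$ or of $1/n$, the total failure probability for $d\ge8/\eta^3$ is at most $2\sum_{a\ge1}e^{-\eta^3ad/4}$. We work on the event that \eqref{E1} and \eqref{E2} hold.

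Call row $i$ \emph{regular} if $|\sum_j(A_{ij}-px_{ij})f_j|\le\eta^2np$ for each of the $L+K$ vectors $f=\mathbf 1_{\cB_l}$ and $f=(\log\lambda^*_{jk})_j$. A regular row has degree at most $Cnp$. Define regular columns symmetrically, and set
\[
W=\sum_{i\text{ irregular}}\sum_j(A_{ij}+p)+\sum_{j\text{ irregular}}\sum_i(A_{ij}+p).
\]
By \eqref{poi} and the Cauchy--Schwarz inequality, $\E W\le Cmnp\,e^{-c\eta^4d}$.

\emph{Step 2: localization.} Let $Q_{ij}=\theta_{iw_j}\lambda_{jz_i}$. The matrix $(\log(Q_{ij}/x_{ij}))$ is a sum of $2(K+L)$ rank-one matrices with bounded entries. Also
\begin{equation}\label{kl}
a\log(a/b)-a+b\ge\frac{(a-b)^2}{2\max(a,b)},\qquad a,b>0.
\end{equation}
Together with \eqref{E1}, this gives $\ell(Q)-\ell(x)\le-\frac p2\|Q-x\|_F^2+C\epsilon^2mnp$. If $\|Q-x\|_F^2>\epsilon mn$, then $\ell(Q)\le\ell^\circ-\epsilon mnp/4$, and the claim holds. So assume $\|Q-x\|_F^2\le\epsilon mn$.

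Suppose $z_i=z_{i'}$ and $z_i^*\ne z_{i'}^*$. Then $Q_{ij}=\zeta_{w_j}Q_{i'j}$ with $\zeta_l=\theta_{il}/\theta_{i'l}\le\kappa$, and \eqref{sep} gives
\[
\sigma\le2\kappa^2\bigl(\|x_i-Q_i\|^2+\|x_{i'}-Q_{i'}\|^2\bigr).
\]
Summing over such pairs yields $\Pi(z)\le C\epsilon$, so $\Mr(z)\le C\epsilon$ by Lemma~\ref{pairs}. By (A3) and symmetry, $\Mc(w)\le C\epsilon$. Rename the fitted labels so that both optimal permutations are the identity. Let $R_1$ and $R_1'$ be the sets of mislabeled rows and columns.

\emph{Step 3: fixing the scales.} For $i\in\cA_k\setminus R_1$ and $j\in\cB_l\setminus R_1'$, put
\[
u_{il}=\log(\theta_{il}/\theta^*_{il})-\gamma_{kl},\qquad v_{jk}=\log(\lambda_{jk}/\lambda_{jk}^*)+\gamma_{kl},
\]
where $\gamma_{kl}$ is chosen so that $\sum_{i\in\cA_k\setminus R_1}u_{il}=0$. Let $\cl$ denote clipping to $[-\eta,\eta]$. For $i\in\cA_k\cap R_1$ put $u_{il}=-\cl(\gamma_{kl})$, and for $j\in\cB_l\cap R_1'$ put $v_{jk}=\cl(\gamma_{kl})$. All these numbers are at most $2\log\kappa$ in absolute value.

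On the correctly labeled part of block $(k,l)$ we have $u_{il}+v_{jk}=\log(Q_{ij}/x_{ij})$. Square this identity and sum it over that part. The cross term vanishes, so (A1) and Step 2 give
\begin{equation}\label{uv}
\sum_{i,l}u_{il}^2\le C\epsilon m,\qquad\sum_{j,k}v_{jk}^2\le C\epsilon n .
\end{equation}
Let $R=R_1\cup\{i:\max_l|u_{il}|>2\eta\}$, and define $R'$ likewise. Then
\[
\phi=\max(|R|/m,|R'|/n)\le C\epsilon/\eta^2\le\eta^6/e^3 .
\]
By \eqref{E2}, $\sum_{i\in R,j\in R'}(A_{ij}+p)\le2\eta^3\phi\,mnp$.

\emph{Step 4: correcting the labels.} Let $Q'_{ij}=x_{ij}\exp(u_{iw_j^*}+v_{jz_i^*})$, and let $\Delta_{ij}$ be the $(i,j)$ term of $\ell(Q')-\ell(Q)$. Then $|\Delta_{ij}|\le C(A_{ij}+p)$, and $\Delta_{ij}=0$ unless $i\in R_1$ or $j\in R_1'$.

Take a regular $i\in R_1$ with $z_i=h$, and set $y_j=\theta_{il}e^{-\gamma_{hl}}\lambda^*_{jh}$ for $j\in\cB_l$. For $j\notin R'$ we have $Q_{ij}=y_je^{O(\eta)}$ and $Q'_{ij}=x_{ij}e^{O(\eta)}$. Hence
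\[
\sum_j\Delta_{ij}\ge\sum_j\Bigl\{A_{ij}\log\frac{x_{ij}}{y_j}-p(x_{ij}-y_j)\Bigr\}-C\eta np-C\sum_{j\in R'}(A_{ij}+p).
\]
The vector $(\log(x_{ij}/y_j))_j$ is a linear combination, with bounded coefficients, of the vectors that define regularity. Replacing $A_{ij}$ by $px_{ij}$ in the first sum on the right therefore costs at most $C\eta^2np$. By \eqref{kl}, the resulting sum is at least $cnp\|x_i-y\|^2$. Moreover $\|x_i-y\|^2\ge\sigma$, by \eqref{sep} applied to $x_i$ and $(\lambda^*_{jh})_j\in\cX_h$.

The same argument applies to the regular columns in $R_1'$. Irregular nodes are charged to $W$, and the entries counted twice lie in $R\times R'$. For small $\eta$ we obtain
\begin{equation}\label{gain1}
\ell(Q')-\ell(Q)\ge c\bigl(np|R_1|+mp|R_1'|\bigr)-C\eta^3\phi\,mnp-CW .
\end{equation}

\emph{Step 5: correcting the popularities.} Move $(u,v)$ linearly to $(\cl(u),\cl(v))$, and let $Q''$ be the matrix into which $Q'$ is transformed. The bounds \eqref{uv} hold along the path. For a regular $i\in\cA_k$, it follows that
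\[
\frac{\partial\ell}{\partial u_{il}}=\sum_{j\in\cB_l}\bigl(A_{ij}-px_{ij}e^{u_{il}+v_{jk}}\bigr)=(1-e^{u_{il}})\sum_{j\in\cB_l}px_{ij}+O(\eta^2np).
\]
A coordinate that moves does so toward zero, and its absolute value stays at least $\eta$. It therefore increases $\ell$ by at least $c\eta np$ per unit of distance. Every row in $R\setminus R_1$ has a coordinate that moves by at least $\eta$. Columns behave in the same way, and irregular nodes cost at most $CW$ in total. Thus
\begin{equation}\label{gain2}
\ell(Q'')-\ell(Q')\ge c\eta^2\bigl(np|R\setminus R_1|+mp|R'\setminus R_1'|\bigr)-CW .
\end{equation}

The matrix $Q''$ is generated by the true labels and the popularities
\[
\theta''_{il}=\theta^*_{il}e^{\cl(u_{il})+\cl(\gamma_{kl})}\quad(i\in\cA_k),\qquad
\lambda''_{jk}=\lambda^*_{jk}e^{\cl(v_{jk})-\cl(\gamma_{kl})}\quad(j\in\cB_l).
\]
For mislabeled nodes these are the true values. The map $\cl$ is odd, nondecreasing and 1-Lipschitz, so $\cl(a)\pm\cl(b)$ lies between $0$ and $a\pm b$. For all other nodes the new popularities therefore lie between the true and the fitted ones. Hence they all belong to $[\kappa^{-1},1]$, and $\ell(Q'')\le\ell^\circ$. Adding \eqref{gain1} and \eqref{gain2} gives
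\[
\ell^\circ-\ell(Q)\ge(c\eta^2-C\eta^3)\phi\,mnp-CW .
\]
Since $2\phi\ge\Mr(z)+\Mc(w)$, a small fixed $\eta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{var}]
Rename the true communities so that the identity permutations attain $\Mr(\hat q^z)$ and $\Mc(\hat q^w)$. Let $M$ be the sum of these two rates. Compare the maximizer of $J$ with the point that has the true labels, the same $\hat\pi$ and $\hat\rho$, and popularities attaining $\ell^\circ$. On the event of Lemma~\ref{key}, that lemma and Lemma~\ref{pairs} give
\[
c\,mnp\,M\le CW-\sum_i\{\KL(\hat q_i^z\|\hat\pi)+\log\hat\pi_{z_i^*}\}-\sum_j\{\KL(\hat q_j^w\|\hat\rho)+\log\hat\rho_{w_j^*}\}.
\]
Apply the inequality $\sum_kq_kf_k-\KL(q\|\pi)\le\log\sum_k\pi_ke^{f_k}$ with $f_k=-b\,\mathbf 1\{k\ne z_i^*\}$. It yields
\[
-\KL(\hat q_i^z\|\hat\pi)-\log\hat\pi_{z_i^*}\le b(1-\hat q^z_{iz_i^*})+e^{-b}/\alpha .
\]
Take $b=cnp/2$ for the rows and, likewise, $b=cmp/2$ for the columns. Then
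\[
\tfrac c2\,mnp\,M\le CW+(m+n)e^{-cd/2}/\alpha .
\]
Off the event we have $M\le2$. Taking expectations and adjusting the constants proves the first claim. A node whose most probable label is wrong contributes at least $1/2$ to $m\Mr+n\Mc$, so Markov's inequality proves the second.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

Call a family of disjoint cells \emph{$(s,t)$-admissible} if each cell $G$ has at least $t$ rows and a label $k(G)$ such that
\begin{enumerate}
\item[(a)] $x(G)$ is within distance $2\delta$ of $\cX_{k(G)}$;
\item[(b)] fewer than $s$ rows $i$ fail to lie in a cell with $k(G)=z_i^*$.
\end{enumerate}

\begin{lemma}\label{merge}
Condition on layers 1 and 2. Suppose the split returns an $(s,t)$-admissible family of $N'$ cells, with $s\le\alpha m/2$. Then $m\Mr(\hat z)<s$, except with probability at most
\[
4LN'^2\exp\bigl\{-c_\xi n\min(1,tp_0)^{2L-1}\min\bigl(1,\alpha mp_0/(2N')\bigr)\bigr\}.
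\]
\end{lemma}

\begin{proof}
By (A1) and (b), each label $k$ is carried by a large cell. Every product in $\hat\Psi(G,H)$ has at least one factor from the large cell $H$. By Proposition~\ref{conc}, outside an event of the stated probability, all the averaged products are within $(2L+1)\xi$ of their targets. In both splits $\xi\le\delta$.

The polynomial $\prod_h(u-\zeta_hv)^2$ is Lipschitz in $(u,v,\zeta)\in[0,1]^2\times[0,\kappa]^L$. Choose $u\in\cX_{k(G)}$ and $v\in\cX_{k(H)}$ within $2\delta$ of $x(G)$ and $x(H)$. Then
\[
\Bigl|\hat\Psi(G,H)+\frac1n\sum_jx_j(G)^{2L}-\Psi(u,v)\Bigr|\le C_1\delta ,
\]
where $C_1$ depends only on $L$ and $\kappa$. We fix $\delta<1$ so that $C_1\delta\le\sigma^L/5$ and $64\delta^2<\sigma$.

The unknown term $n^{-1}\sum_jx_j(G)^{2L}$ does not depend on $H$. By Theorem~\ref{ident}, its sum with $\hat\Psi(G,H)$ lies in $[-\sigma^L/5,\sigma^L/5]$ if $k(H)=k(G)$, and is at least $4\sigma^L/5$ otherwise. So $\mathcal H(G)$ is exactly the nonempty set of large cells labeled $k(G)$. The cells are merged according to their labels, and (b) finishes the proof.
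\end{proof}

Both parts of the theorem use the following reference partition. Group the rows by $z_i^*$ and by the cube of side at most $\delta$ in $[0,1]^L$ that contains $(\theta^*_{il})_l$. This gives at most $N$ \emph{classes}, and $\|x_i-x_{i'}\|\le\delta$ within a class.

\begin{proof}[Proof of part (i)]
We have $s/(KN)\le t\le s$, and the number of pairs of $t$-element sets is at most $(em/t)^{2t}\le(em/s)^{2s}$. By Proposition~\ref{conc}, all the inner products $\langle\hat x^{(1)}(S),\hat x^{(2)}(T)\rangle$ are within $3\xi$ of their targets, except with probability
\[
4\exp\{2s\log(em/s)-c\,nsp\min(1,sp)\}.
\]
If $\Gamma_1(s)\ge C$, this is at most $4\exp\{-c\,nsp\min(1,sp)/2\}\le4e^{-c\Gamma_2(s)/2}$.

On the remaining event, the left side of \eqref{tight} is within $12\xi=\delta^2$ of $\|x(S)-x(T)\|^2$. The reference partition then satisfies \eqref{tight}, so some partition is found. In each of its cells, $\|x(S)-x(T)\|\le2\delta$ for all $t$-element subsets $S,T$.

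A retained cell $G$ contains a set $S$ of $t$ rows from one community, which we call $k(G)$. By convexity, $x(S)\in\cX_{k(G)}$. Since $x(G)$ is the average of $x(T)$ over the $t$-element subsets of $G$, (a) holds. By Theorem~\ref{ident} and $4\delta^2<\sigma$, no other community has $t$ rows in $G$. Every cell, retained or discarded, thus contributes at most $K(t-1)$ exceptional rows. As $NK(t-1)<s$, (b) holds. Lemma~\ref{merge} with $N'\le N$ completes the proof.
\end{proof}

\begin{proof}[Proof of part (ii)]
We use two known inequalities. Grothendieck's inequality gives $|\mathrm{tr}(B^\top Z)|\le2\|B\|_{\infty\to1}$ for every real square $B$ and every $Z\succeq0$ with $\max_iZ_{ii}\le1$; see \citet{guedon}. The inequality of \citet{powers} gives $\|Z_1^{1/2}-Z_2^{1/2}\|_F^2\le\|Z_1-Z_2\|_*$ for $Z_1,Z_2\succeq0$, where $\|\cdot\|_*$ is the nuclear norm.

Let $\Sigma=(\langle x_i,x_{i'}\rangle)_{i,i'}$. It belongs to the constraint set and has rank at most $KL$. Apply Proposition~\ref{conc} to the $4^m$ pairs of sign vectors. If $np\min(1,mp)\ge C_\varepsilon$, then $\|\hat\Sigma-\Sigma\|_{\infty\to1}\le3\xi m^2$, except with probability $4\exp\{-c_\varepsilon mnp\min(1,mp)\}$. This probability is within the claimed bound.

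On the remaining event, the exact projection $\bar\Sigma$ satisfies
\[
\|\bar\Sigma-\Sigma\|_F^2\le\mathrm{tr}\{(\hat\Sigma-\Sigma)^\top(\bar\Sigma-\Sigma)\}\le12\xi m^2 .
\]
Hence $\|\check\Sigma-\Sigma\|_F\le2\|\tilde\Sigma-\Sigma\|_F\le10\sqrt\xi\,m$. Let $y_i^*$ be the rows of $\Sigma^{1/2}$, so that $|y_i^*-y_{i'}^*|=\|x_i-x_{i'}\|$. Since $\check\Sigma-\Sigma$ has rank at most $2KL$,
\[
\sum_i|y_i-y_i^*|^2\le\|\check\Sigma-\Sigma\|_*\le15\sqrt{KL\xi}\,m=\delta^3t .
\]
Call row $i$ \emph{good} if $|y_i-y_i^*|\le\delta$. At most $\delta t$ rows are not good.

Two good rows in one cell satisfy $\|x_i-x_{i'}\|\le8\delta<\sqrt\sigma$, so they belong to the same community. Good rows make up at least a fraction $1-\delta$ of each cell, and (a) follows. Two good rows in one reference class satisfy $|y_i-y_{i'}|\le3\delta$. At termination, each class therefore has fewer than $t$ unassigned good rows. The number of exceptional rows is less than $Nt+\delta t\le\varepsilon m$. So the family is $(\varepsilon m,t)$-admissible with $N'\le m/t=2N/\varepsilon$, and Lemma~\ref{merge} applies.
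\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

In this proof all constants depend only on $K,L,\kappa$.

\emph{Reduction to testing.} Reserve $\lfloor m/(2K)\rfloor$ rows for each community, and let $F$ be the set of remaining rows, so that $|F|\ge m/2$. For $T\subseteq F$, let $z^T$ give label 2 to $T$ and label 1 to $F\setminus T$. Under any permutation of the labels, $z^T$ and $z^{T'}$ differ in at least $\min\{|T\triangle T'|,m/(2K)\}$ rows. If $|T\triangle T'|\ge2s$ and $c_0$ is small, no soft labeling therefore has $m\Mr<s$ with respect to both.

For each $T$ we shall put a prior on $(w^*,\theta^*,\lambda^*)$, and write $\PP_T$ for the resulting law of $A$. Each prior will give mass at least $9/10$ to $\cP$. Either of the following then suffices.
\begin{enumerate}
\item[(T1)] For some $T$ with $|T|=2s$, the total variation distance between $\PP_\emptyset$ and $\PP_T$ is at most $1/10$.
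\item[(T2)] For some law $\mathbb Q$ and all $T$ with $|T|=2s$, $\KL(\PP_T\|\mathbb Q)\le\frac18s\log(em/s)$.
\end{enumerate}
Under (T1), one of the two error probabilities is at least $9/20$, and $9/20-1/10>1/3$.

For (T2), take $2s$ disjoint blocks of size $b=\lfloor m/(4s)\rfloor$ in $F$, and consider the $b^{2s}$ sets with one element in each block. At most $4^sb^s$ of them differ from a given one in at most $s$ blocks. A greedy choice therefore yields at least $(b/4)^s$ sets whose pairwise symmetric differences are at least $2s$. For small $c_0$, $\log(b/4)\ge\frac12\log(em/s)\ge\log16$. Fano's inequality gives an average error probability of at least $1/2$, and $1/2-1/10>1/3$.

\emph{The column priors.} Put $g=\kappa^{-1/2}$ and $I=[g,1/g]$, so that $gI=[\kappa^{-1},1]$. Let $\mathcal Y\subset I\setminus\{1\}$ consist of $L+1$ points, some on each side of 1. Let $\nu$ be a law on $\mathcal Y$, and let $\omega(\cdot\mid y)$, $y\in\mathcal Y$, be laws on $[L]$, all with full support. Independently for each column, set
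\[
\lambda^*_{j1}=g,\qquad\lambda^*_{jk}=gY_{jk}\quad(k\ge2),\qquad Y_{jk}\overset{\text{i.i.d.}}\sim\nu,\qquad w_j^*\sim\omega(\cdot\mid Y_{j2}).
\]
With probability tending to one, every possible value of $(w_j^*,Y_{j2},\dots,Y_{jK})$ occurs in at least $cn$ columns. Each ratio $\lambda^*_{jk}/\lambda^*_{jk'}$ with $k\ne k'$ then takes $L+1$ fixed distinct values, each on at least $cn$ columns of every $\cB_l$. Any $L$ numbers miss one of these values by at least half the smallest gap between them. So (A1) and (A2) hold for small $\alpha_0$ and $\tau_0$. Below we write $Y=Y_{j2}$ and $w=w_j^*$.

For part (i), fix $a_1<\dots<a_L$ in $I$ with $a_1<1<a_L$. Take $\mathcal Y$ so close to 1 that, for each $y\in\mathcal Y$, the sets $\{a_l\}$ and $\{a_ly\}$ strictly interlace and $a_1y<1<a_Ly$. Given $T$ with $|T|=2s$, set
\begin{equation}\label{theta}
\theta^*_{il}=ga_l\quad(i\in T),\qquad\theta^*_{il}=g\quad(i\notin T),\qquad\mu=2spg^2 .
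\end{equation}

\emph{Part (i) when $\Gamma_1(s)\le c_0$.} Let $\nu$ be uniform. Choose $\omega$ with $\sum_l\omega(l\mid y)a_ly=1$ for all $y\in\mathcal Y$. Let $\PP_T$ use $z^T$ and \eqref{theta}, and let $\mathbb Q$ use $z^\emptyset$ and $\theta^*\equiv g$.

Condition on all the $Y_{jk}$. The two laws of a column then differ only on the rows of $T$, and the total count on these rows is sufficient. This total is $\Poi(\mu)$ under $\mathbb Q$. Under $\PP_T$ it is $\Poi(\mu X)$, where $X=a_wY$ is bounded and has conditional mean 1. By convexity, the divergence is at most $C\mu$. With $X'$ a conditionally independent copy of $X$, it is also at most the $\chi^2$-divergence
\[
\E e^{\mu(X-1)(X'-1)}-1,
\]
which is at most $C\mu^2$ for $\mu\le2$. Hence $\KL(\PP_T\|\mathbb Q)\le Cnsp\min(1,sp)=C\,\Gamma_1(s)\,s\log(em/s)$, and (T2) holds for small $c_0$.

\emph{Part (i) when $\Gamma_2(s)\le c_0$.} Here $sp<1$, since otherwise $\Gamma_2(s)=n$. Fix $y\in\mathcal Y$. Give each of the $2L$ points $u\in\{a_l\}\cup\{a_ly\}$ its divided-difference weight $e_u=\prod_{u'\ne u}(u-u')^{-1}$. Then $\sum_ue_uu^r$ equals 0 for $0\le r\le2L-2$ and equals 1 for $r=2L-1$. The weights alternate in sign and are positive at the largest point. They therefore have the sign of $y-1$ on $\{a_ly\}$ and the opposite sign on $\{a_l\}$.

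Let $\omega_1(l\mid y)\propto|e_{a_l}|$ and $\omega_2(l\mid y)\propto|e_{a_ly}|$. The two normalizing constants agree, by the case $r=0$. Thus
\begin{equation}\label{match}
\sum_l\omega_2(l\mid y)(a_ly)^r-\sum_l\omega_1(l\mid y)a_l^r=
\begin{cases}0,&0\le r\le2L-2,\\ D(y),&r=2L-1,\end{cases}
\end{equation}
where $D(y)$ has the sign of $y-1$. We can therefore choose $\nu$ with full support and $\E D(Y)=0$.

Fix $T$, and use the popularities \eqref{theta} for this $T$ under both hypotheses. Let $\PP_\emptyset$ use $z^\emptyset$ and $\omega_1$, and let $\PP_T$ use $z^T$ and $\omega_2$. In one column, the totals on $T$ and on the reserved rows of community 2 are sufficient for the two hypotheses. Given $(w,Y)$, they are independent Poisson variables with means $\mu X$ and $\mu'Y$, where $\mu'=\lfloor m/(2K)\rfloor pg^2$. Here $X=a_w$ under $\PP_\emptyset$ and $X=a_wY$ under $\PP_T$.

Let $\varphi(u,v)$ be the expectation of a $[0,1]$-valued function of independent $\Poi(u)$ and $\Poi(v)$ variables. Differentiating in a Poisson mean takes a forward difference of that function. Hence $|\partial_u^r\partial_v^{r'}\varphi|\le2^{r+r'}$, and
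\[
\varphi(\mu X,\mu'Y)=\sum_{r=0}^{2L-1}\frac{(\mu X)^r}{r!}\,\partial_u^r\varphi(0,\mu'Y)+O(\mu^{2L}).
\]
By \eqref{match} and $\E D(Y)=0$, the expectations under the two hypotheses differ by
\[
\frac{\mu^{2L-1}}{(2L-1)!}\,\E\Bigl[D(Y)\bigl\{\partial_u^{2L-1}\varphi(0,\mu'Y)-\partial_u^{2L-1}\varphi(0,0)\bigr\}\Bigr]+O(\mu^{2L}).
\]
Both $\mu$ and the term in braces are $O(\min(1,mp))$. The total variation distance for one column is therefore at most $C(sp)^{2L-1}\min(1,mp)$. For $n$ independent columns it is at most $C\,\Gamma_2(s)$, which gives (T1).

\emph{Part (ii).} Draw all popularities independently and uniformly from $\max(K,L)+1$ fixed points of $[\kappa^{-1},1]$, and draw the $w_j^*$ uniformly. The counting argument above, applied to the columns and to the reserved rows, gives (A1)--(A3) with probability tending to one. Take $\mathbb Q=\PP_\emptyset$. Given $(w^*,\theta^*,\lambda^*)$, only $2sn$ entries change their law between $z^\emptyset$ and $z^T$. So $\KL(\PP_T\|\mathbb Q)\le Csnp$, and (T2) holds.

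\emph{Part (iii).} The polynomials of degree less than $r$ in two variables form a space of dimension $r(r+1)/2\le L$. Choose generic points $(a_l,b_l)\in I^2$, $l\in[L]$, so that the $a_l$ are distinct and no nonzero polynomial in this space vanishes at all of them. Consider the linear system
\[
\sum_l\omega_2(l\mid y)f(a_l,b_ly)=\frac1L\sum_lf(a_l,b_l)\qquad(\deg f<r).
\]
At $y=1$ it has full row rank and is solved by the uniform weights. It therefore has a positive solution for every $y\in\mathcal Y$, provided $\mathcal Y$ is close enough to 1. Let $\omega_1$ and $\nu$ be uniform.

Fix $T$ with $|T|=2s$. Put $\theta^*_{il}=gb_l$ for $i\in T$, and $\theta^*_{il}=g\{1+t_i(a_l-1)\}$ otherwise. Here $t_i\in\{0,1/K,\dots,1\}$ cycles through these values within each reserved set. For $l\ne l'$, the ratio $\theta^*_{il}/\theta^*_{il'}$ is strictly monotone in $t_i$. It thus takes $K+1$ fixed values, each on at least $cm$ rows of every community, and (A3) holds.

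Let $\PP_\emptyset$ use $z^\emptyset$ and $\omega_1$, and let $\PP_T$ use $z^T$ and $\omega_2$. Given the $Y_{jk}$, the mean vector of a column is an affine function of $(a_w,b_w)$ under $\PP_\emptyset$. Under $\PP_T$ it is the same function of $(a_w,b_wY)$. Its mixed moments of order less than $r$ therefore agree under the two hypotheses.

Expand the expectation of a $[0,1]$-valued function of the column to order $r-1$ around the zero mean vector. The partial derivatives of order $r$ are bounded by $2^r$, so the remainder is at most $(2mp)^r/r!$. The total variation distance between $\PP_\emptyset$ and $\PP_T$ is thus at most $Cn(mp)^r$, and (T1) holds. \qed

\subsection{Proof of Corollary~\ref{cor}}

Suppose the three quantities in part (i) diverge. Then so do $np\min(1,mp)$ and $n\min(1,mp)^{2L}$. Theorem~\ref{upper}(ii), with $\varepsilon$ tending to zero slowly enough, gives a uniformly consistent polynomial-time estimator.

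Conversely, suppose one of the three is bounded along a subsequence. For fixed $\varepsilon$, $s=\lfloor\varepsilon m\rfloor$ and large $m$,
\[
\Gamma_1(s)\le\frac{\min(np,\ \varepsilon mnp^2)}{\log(e/\varepsilon)},\qquad\Gamma_2(s)\le\varepsilon^{2L-1}n(mp)^{2L}.
\]
For small $\varepsilon$, one of these is at most $c_0$ along the subsequence. Theorem~\ref{lower}(i) then rules out consistency.

In part (ii), sufficiency is Theorem~\ref{var}. Necessity follows, with the same choice of $s$, from Theorem~\ref{lower}(ii) applied to $A$ or to $A^\top$. Here $\alpha_0$ and $\tau_0$ are taken small enough for both orientations. \qed

\end{document}
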